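# Propagation of spiking moments in stable Hawkes networks with inhibition and nonlinear responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper expresses the spiking moments of any order in a recurrent nonlinear Hawkes network as limits of linear operators acting on the moments of its input. Gilson and Pfister proposed such a mapping for linear excitatory networks. We correct their recurrent formula, then allow signed kernels and nondecreasing Lipschitz responses, under the usual contraction condition on the absolute values of the kernels. The input may have arbitrary correlations. Its moments up to order $q$ give the output moments with an error $O(q^{-\alpha})$ if the input drive is bounded or has tails of type $\exp(-|s|^\beta)$ with $\beta>1$. The error is $O((\log q)^{-\alpha})$ if $\beta=1$. The exponent $\alpha>0$ and the constants do not depend on the network size, the time or the kernel shapes. For a fixed network with bounded drive on a finite time interval, the error is $O(1/q)$ without any contraction condition. A single rectified neuron shows that the order $1/q$ is optimal, and that the uniform result fails for $\beta<1$ and for contraction constant one.

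## 1 Introduction

A neuronal network receives correlated activity and transforms it. Theories of coding and synaptic plasticity need to know how the statistics of the output depend on those of the input, often beyond the second order. Hawkes networks (Hawkes 1971) are a standard setting for this question, because they retain individual spikes and arbitrary synaptic time courses.

Gilson and Pfister (2020) posed the question in terms of operators: can each output moment be obtained by applying a linear operator to the input moments, whatever the input correlations? Their main theorem proposes such an operator for linear networks with nonnegative kernels. They examined self-inhibition with rectification by simulation only. Their recurrent formula also needs a correction from the second order onward, as Example 1 below shows.

Much is known in the linear case. For deterministic inputs, cumulants of all orders are given by trees (Jovanović et al. 2015) or by recursions (Privault 2021; Privault and Thieullen 2022). Hillairet and Réveillac (2023) obtained nonstationary correlations, and Jung and Lee (2026) obtained integrated third-order cumulants with a random baseline. For nonlinear networks, the closest work is the loop expansion of Ocker et al. (2017) and Kordovan and Rotter (2020). It is perturbative and uses the Taylor series of the response around a working point. To our knowledge, no error bound in terms of finitely many input moments has been published for recurrent nonlinear Hawkes networks.

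The problem is also one of polynomial approximation. Boyd and Chua (1985) showed, without a rate, that a fixed system with fading memory can be approximated by Volterra polynomials. Zhang et al. (2016) obtained width-independent bounds for deterministic feedforward networks, but these deteriorate with depth. A recurrent spiking network has unbounded depth, and each spike is a discontinuous function of the input. Our bound is closer in spirit to the polynomial cost of multilevel Monte Carlo methods for contractive equations (Beck et al. 2023), though the method is different.

After giving the correct linear mapping, we prove three theorems. Theorem 1, the main result, extends the input-output mapping to contractive networks with signed kernels and nondecreasing Lipschitz responses. It requires a uniformly bounded exponential moment of the drive, and its error bounds are uniform in network size and time. Theorem 2 gives the rate $1/q$ for bounded drives on a finite time interval, allowing strong coupling and absolute refractoriness. Theorem 3 gives lower bounds. It also shows that an exact mapping of finite order forces the responses to be affine on $[0,\infty)$, so a limit over the order cannot be avoided.

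## 2 Results

We consider $n$ neurons on a time axis $\mathbb T$, which is either $\mathbb R$ or $[0,\infty)$. In the second case the network has no spikes before time $0$. A site is a pair $z=(i,t)$ in $\mathcal Z=\{1,\dots,n\}\times\mathbb T$, and $\int dz$ stands for $\sum_i\int dt$. Angular brackets denote expectation. The value of the constant $C$ may change from line to line.

Rate functions $\lambda$ and input spike trains $x$, filtered by afferent kernels $\gamma$, act on the network through the *drive*
$$u_i(t)=\lambda_i(t)+\sum_k(\gamma_{ik}*x_k)(t).$$
We treat $u$ as an arbitrary jointly measurable random field. It need not be stationary or positive, and $\lambda$ and $x$ need not be independent.

**Definition 1 (Hawkes network).** Let $\Pi$ be a unit-rate Poisson process on $\mathcal Z\times(0,\infty)$, independent of $u$. The output $y$ has a spike at $z=(i,t)$ when $\Pi$ has a point $(z,\theta)$ with $\theta\le\nu(z)$, where
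$$\nu(z)=\phi_i(V(z)),\qquad V(z)=u(z)+\int\epsilon(z,z')\,y(dz').\tag{1}$$
Here $\epsilon((i,t),(j,s))=\epsilon_{ij}(t-s)$. The kernels $\epsilon_{ij}$ are real, integrable and zero on $(-\infty,0]$.

**Definition 2 (Stable network).** Let $0<\rho<1$. The network is *$\rho$-stable* if each response $\phi_i:\mathbb R\to[0,\infty)$ is nondecreasing and 1-Lipschitz with $\phi_i(0)\le1$, and there are weights $v_i\ge1$ such that
$$\sum_j\|\epsilon_{ij}\|_1\,v_j\le\rho\,v_i\qquad\text{for all } i.\tag{2}$$

The normalizations of $\phi_i$ are a choice of units. Condition (2) holds for some $\rho<1$ exactly when the matrix $(\|\epsilon_{ij}\|_1)$ has spectral radius below one. This is the contraction condition of Brémaud and Massoulié (1996).

We use the compensation formula. If $\Xi(z,\theta)\ge0$ depends only on $u$ and on the points of $\Pi$ strictly earlier than $z$, then
$$\Big\langle\sum_{(z,\theta)\in\Pi}\Xi(z,\theta)\Big\rangle=\iint\langle\Xi(z,\theta)\rangle\,d\theta\,dz.\tag{3}$$
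In particular, two outputs built from $\Pi$ satisfy $\langle|y-y'|(dz)\rangle=\langle|\nu(z)-\nu'(z)|\rangle\,dz$. Picard iteration of (1) therefore contracts by the factor $\rho$ in the norm $\sup_z\langle|\nu(z)|\rangle/v_i$. When $\sup_z\langle|u(z)|\rangle<\infty$, it yields a unique solution of finite norm, and we always work with this solution.

**Notation 1 (Moments).** For a function $f$ on $\mathcal Z$, set $y(f)=\int f\,dy$ and
$$\|f\|=\sum_iv_i\big(\sup|f_i|+\|f_i\|_1\big).$$
The input and output moments are
$$U^k(z_1,\dots,z_k)=\Big\langle\prod_{r=1}^ku(z_r)\Big\rangle,\qquad Y^p(\mathbf f)=\Big\langle\prod_{r=1}^py(f_r)\Big\rangle,$$
where $\mathbf f=(f_1,\dots,f_p)$. Testing against $\mathbf f$ includes all atomic contributions on the diagonals.

**Definition 3 (Operator of order $q$).** A *polynomial of order $q$* is a functional
$$F(u)=\sum_{k=0}^q\int u(z_1)\cdots u(z_k)\,\tau_k(dz_1,\dots,dz_k),$$
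where $\tau_0$ is a number and the other $\tau_k$ are finite signed measures. The associated *operator of order $q$* is
$$\mathcal T[U]=\tau_0+\sum_{k=1}^q\int U^k\,d\tau_k=\langle F(u)\rangle.$$
We write $|F|_B=\sum_kB^k|\tau_k|(\mathcal Z^k)$. This norm is submultiplicative.

**Notation 2 (Classes of drives).** For $0<\beta<\infty$, the class $\mathcal U_\beta(B)$ consists of the drives with $\sup_z\langle\exp(|u(z)/B|^\beta)\rangle\le2$. The class $\mathcal U_\infty(B)$ consists of the drives with $|u|\le B$.

**Remark 1 (Spiking inputs).** These conditions concern one site at a time and leave the correlations free. Suppose that $\sum_k\sum_{j\ge0}\sup_{[j,j+1]}|\gamma_{ik}|$ is bounded in $i$. Suppose also that $|\lambda_i(t)|$ and the input spike counts in unit windows have a uniformly bounded exponential moment. The triangle inequality for the exponential Orlicz norm then gives $u\in\mathcal U_1(B)$ for some $B$. If $\lambda$ and these counts are uniformly bounded, as for inputs with a dead time, then $u\in\mathcal U_\infty(B)$ for some $B$.

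### 2.1 Network with linear responses

We begin with the linear case, which also supplies bounds needed later. Define
$$(\epsilon^\top f)(z')=\int f(z)\,\epsilon(z,z')\,dz,\qquad\widetilde\epsilon^{\,\top}=\sum_{k\ge0}(\epsilon^\top)^k.$$
We have $\|fg\|\le\|f\|\,\|g\|$, and (2) gives $\|\epsilon^\top f\|\le\rho\|f\|$.

Let $\mathcal P(S)$ be the set of partitions of $S$, and let $\mathcal P_p=\mathcal P(\{1,\dots,p\})$. Set $g_{\{r\}}=h_{\{r\}}=\widetilde\epsilon^{\,\top}f_r$. For $|S|\ge2$, set
$$g_S=\widetilde\epsilon^{\,\top}\sum_{\Phi\in\mathcal P(S),\ |\Phi|\ge2}\ \prod_{S'\in\Phi}h_{S'},\qquad h_S=\epsilon^\top g_S.\tag{4}$$
This is the recursion of Privault (2021), equivalent to the trees of Jovanović et al. (2015). The next proposition only adds an average over the drive.

**Proposition 1 (Linear mapping).** *Consider a $\rho$-stable network with $\epsilon\ge0$, $u\ge0$ and $\phi_i(s)=[s]_+$. If $\sup_z\langle u(z)^p\rangle<\infty$ and all $\|f_r\|$ are finite, then*
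$$Y^p(\mathbf f)=\sum_{\Phi\in\mathcal P_p}\int U^{|\Phi|}\big((z_S)_{S\in\Phi}\big)\prod_{S\in\Phi}g_S(z_S)\,dz_S.\tag{5}$$
*Moreover $\|g_S\|\le C\prod_{r\in S}\|f_r\|$, with $C$ depending only on $p$ and $\rho$.*

**Proof of Proposition 1:** By multilinearity we may take $f_r\ge0$. Given $u$, the output is a Poisson cluster process with immigrant intensity $u$. A spike at $z$ has a Poisson process of children with intensity $\epsilon(\cdot,z)$ (Hawkes and Oakes 1974).

Let $\mathcal C_z$ be the cluster of that spike, including the spike itself. Let $g_S(z)$ and $h_S(z)$ now denote the joint moment and the joint cumulant of $(\mathcal C_z(f_r))_{r\in S}$. Campbell's theorem and the moment-cumulant relation give
$$h_{\{r\}}=f_r+\epsilon^\top g_{\{r\}},\qquad h_S=\epsilon^\top g_S\quad(|S|\ge2),\qquad g_S=h_S+\sum_{|\Phi|\ge2}\prod_{S'\in\Phi}h_{S'}.$$
To check finiteness, cut the clusters after $k$ generations. The same relations hold, with $\epsilon^\top$ applied to the moments for $k-1$ generations. Since $\rho<1$, induction on $|S|$ bounds all norms uniformly in $k$. Monotone convergence gives the relations and bounds for the full clusters. Solving them yields (4).

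Given $u$, the joint cumulant of $(y(f_r))_{r\in S}$ is $\int ug_S\,dz$, again by Campbell's theorem. Summing over partitions and averaging over $u$ gives (5). $\square$

**Example 1 (Single neuron with self-excitation).** Theorem 2 of Gilson and Pfister (2020, arXiv version) states that $Y^p$ is the moment of the uncoupled network, filtered by $\widetilde\epsilon$ in each variable. Take $n=1$, $\mathbb T=\mathbb R$, a constant drive $\lambda>0$ and $\epsilon\ge0$ with $\|\epsilon\|_1=\rho$. That statement predicts the covariance $\lambda\int g_{\{1\}}g_{\{2\}}$ for $y(f_1)$ and $y(f_2)$. Equation (5) gives instead
$$\lambda\int g_{\{1,2\}}=\frac{\lambda}{1-\rho}\int g_{\{1\}}g_{\{2\}},$$
which agrees with the spectrum of Hawkes (1971). Filtering the uncoupled moment omits the noise of the spikes generated by recurrence.

**Property 1 (Domination).** *Consider a $\rho$-stable network. Let $w\ge|u|$ be a field such that $(u,w)$ is independent of $\Pi$ and each moment of $w(z)$ is bounded in $z$. Let $\bar y$ be the linear network built from $\Pi$ with kernel $|\epsilon|$ and drive $1+w$. Then $y\le\bar y$.*

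*Further, let $\|f_r\|\le1$, $f=\sum_r|f_r|$, $0<\kappa<1$ and $k=\lceil p/(1-\kappa)\rceil$. Any random measures $0\le y',y''\le\bar y$ satisfy*
$$\Big|\Big\langle\prod_ry'(f_r)-\prod_ry''(f_r)\Big\rangle\Big|\le C\sup_z\|1+w(z)\|_{L^k}^p\ \big\langle|y'-y''|(f)\big\rangle^\kappa,\tag{6}$$
*with $C$ depending only on $p,\rho,\kappa$.*

**Proof of Property 1:** Since $\phi_i(s)\le1+|s|$, all Picard iterates started from the empty process lie below $\bar y$. So does their limit.

Put $Z=\bar y(f)$ and $\Delta=|y'-y''|(f)\le Z$. The two products differ by at most $p\Delta Z^{p-1}\le p\Delta^\kappa Z^{p-\kappa}$. Hölder's inequality bounds the expectation by $p\langle\Delta\rangle^\kappa\|Z\|_{L^k}^{p-\kappa}$. Proposition 1 gives $\|Z\|_{L^k}\le C\sup_z\|1+w(z)\|_{L^k}$. $\square$

### 2.2 Network with inhibition and nonlinear responses

Once $\Pi$ is fixed, each possible spike is a threshold function of a potential, which depends on earlier spikes. We approximate all these binary variables together by iterating a polynomial map of fixed degree. The error will decrease geometrically while the order grows geometrically, which gives a power law.

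A polynomial of fixed degree cannot resolve a potential very close to its threshold. We therefore attach two more variables to each estimate: an error bar, and a gain that magnifies the distance to the threshold as the error bars shrink. The error bars play the role of the upper and lower processes of Kendall and Møller (2000). The polynomial $G$ below is a variant of the majority amplifier used by Buhrman et al. (2007).

**Property 2 (Three polynomials).** *For $0<\sigma,\eta\le1/100$, there are real polynomials $H,J,G$ with the following properties. The constant $C$ is absolute.*

- *$H$ has degree at most $C\sigma^{-1}\log(1/\sigma)$, and for $s\in[0,1]$,*
$$\tfrac12(s+\sigma^2/196)^{-1/2}\le H(s)\le(s+\sigma^2/196)^{-1/2}.$$
- *$J$ has degree at most $C/\eta$ and maps $[-2,2]$ into $[0,1]$. It is at most $1/30$ on $[-2,0]$ and at least $29/30$ on $[\eta,2]$.*
- *$G$ has degree at most $C\log(1/\sigma)$ and is a nondecreasing map of $[0,1]$ into itself. On this interval,*
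$$G(1-s)=1-G(s),\qquad G(s)\le\tfrac94s,\qquad G(\tfrac35)\le\tfrac{1+\sigma}2,\qquad G(s)\le\tfrac\sigma2s\ \text{ if } s\le\tfrac3{10}.$$

The proof is in the Appendix. From now on we fix
$$\eta=\frac{1-\rho}{100},\qquad\sigma=\rho\eta,\qquad\mu=\rho(1+25\eta)=\frac{\rho(5-\rho)}4<1,\qquad K=\Big\lceil\frac{C_0\log^2(1/\sigma)}{\sigma\eta}\Big\rceil,\tag{7}$$
where $C_0$ is a sufficiently large absolute constant.

**Proposition 2 (Polynomials for bounded drives).** *Consider a $\rho$-stable network, test functions with $\|f_r\|\le1$, and $B\ge1$. For every integer $l\ge0$ there is a polynomial $F_l$ of order $pK^l$ with $|F_l|_B\le B^p\exp(CK^l)$ such that, for all $u\in\mathcal U_\infty(B)$ and $0<\kappa<1$,*
$$|Y^p(\mathbf f)-\langle F_l(u)\rangle|\le C_\kappa B^p\mu^{\kappa l}.$$
*Here $C$ depends only on $p,\rho$, and $C_\kappa$ only on $p,\rho,\kappa$.*

**Proof of Proposition 2:**

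*Step 1: thresholds.* Take $\bar y$ from Property 1 with $w=B$. It does not depend on $u$. Its intensity is $1+a$, where
$$a(z)=B+\int|\epsilon(z,z')|\,\bar y(dz').$$
We have $|V(z)|\le a(z)$. By (2), $\langle a(z)\rangle\le Av_i$ with $A=(1+B)/(1-\rho)$. By (3), $a$ is almost surely finite at all points of $\Pi$, and we ignore the sites where it is infinite. The points of $\Pi$ that make up $\bar y$ are called *candidates*.

For any pair $c=(z,\theta)$, whether or not it belongs to $\Pi$, let $b(c)=\mathbf 1\{\theta\le\nu(z)\}$. Call $c$ *open* if
$$\phi_i(-a(z))<\theta\le\phi_i(a(z)).$$
If $c$ is not open, then $b(c)$ does not depend on $u$. If it is open, let $\zeta=\min\{s:\phi_i(s)\ge\theta\}$. Then
$$|\zeta|\le a(z),\qquad\phi_i(\zeta)=\theta,\qquad b(c)=\mathbf 1\{V(z)\ge\zeta\}.$$

*Step 2: the recursion.* We define estimates $P_l(c)$ of $b(c)$ and error bars $E_l(c)$. If $c$ is not open, set $P_l=b$ and $E_l=0$ for all $l$. If it is open, start from $P_0=E_0=1/2$ and the gain $R_{-1}=1/a(z)$. Given level $l$, put
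$$V_l(z)=u(z)+\sum_{c'}\epsilon(z,z')P_l(c'),\qquad W_l(z)=\sum_{c'}|\epsilon(z,z')|E_l(c'),\tag{8}$$
where $c'=(z',\theta')$ runs over the candidates. For an open pair, define successively
$$\begin{aligned}
X_l&=V_l-\zeta,& D_l&=X_l^2+W_l^2,\\
R_l&=\tfrac17R_{l-1}\,H\big(R_{l-1}^2D_l/49\big),& J_l^\pm&=J\big(R_l(\pm X_l-W_l)\big),\\
Q_l&=\tfrac12(1+J_l^+-J_l^-),& e_l&=\tfrac12(1-J_l^+-J_l^-)+\tfrac1{30},\\
P_{l+1}&=G\big((1-E_l)P_l+E_lQ_l\big),\qquad& E_{l+1}&=G\big((1-E_l)E_l+E_le_l\big).
\end{aligned}\tag{9}$$
Thus $Q_l$ is a fresh estimate with error bar $e_l$. It is mixed with the old estimate and then amplified.

*Step 3: the error bars are valid.* We prove by induction, for all open pairs together, that
$$0\le P_l\le1,\qquad|b-P_l|\le E_l\le\tfrac{1+\sigma}2,\qquad R_{l-1}>0,\qquad R_{l-1}^2D_l\le49.\tag{10}$$
This holds for $l=0$, since $|X_0|\le2a$ and $W_0\le a/2$.

Assume (10) at level $l$. By (8),
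$$|V-V_l|\le W_l.\tag{11}$$
With $s=R_{l-1}^2D_l/49\in[0,1]$, we have $R_l>0$ and $R_l^2D_l=sH(s)^2\le1$. The arguments of $J$ in (9) therefore lie in $[-2,2]$, and $Q_l\in[0,1]$.

If $b=1$, then (11) gives $-X_l-W_l\le0$. Hence $J_l^-\le1/30$ and $1-Q_l\le e_l$. If $b=0$, then $X_l-W_l\le0$. Hence $J_l^+\le1/30$ and $Q_l\le e_l$. In both cases $|b-Q_l|\le e_l\le3/5$.

Let $P'$ and $E'$ be the two arguments of $G$ in (9). Then
$$P'\in[0,1],\qquad|b-P'|\le E'\le\min\big(\tfrac35,\tfrac85E_l\big).$$
Since $b\in\{0,1\}$, the symmetry and monotonicity of $G$ give
$$|b-P_{l+1}|=G(|b-P'|)\le G(E')=E_{l+1}\le\min\big(\tfrac{1+\sigma}2,\,4E_l\big).$$
It follows that $W_{l+1}\le4W_l$ and that (11) holds at level $l+1$. Consequently $|X_{l+1}|\le|X_l|+5W_l$, and
$$D_{l+1}\le26D_l+16D_l\le49D_l.$$
Together with $R_l^2D_l\le1$, this proves (10) at level $l+1$.

*Step 4: the error bars shrink.* Call an open pair *resolved at level $l$* if $R_l(|X_l|-W_l)\ge\eta$. In that case one of $J_l^\pm$ is at least $29/30$, so $e_l\le1/20$. Then $E'\le1/4+1/20=3/10$, and
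$$E_{l+1}\le\tfrac\sigma2\cdot\tfrac85E_l\le\sigma E_l.\tag{12}$$

We next bound the set of unresolved marks $\theta$ at a given site. The lower bound on $H$ gives
$$1/R_l\le2\sqrt{D_l}+\sigma/R_{l-1}.$$
For $k\le l$, Eq. (11) gives $\sqrt{D_k}\le|X_k|+W_k\le|X_l|+W_l+2W_k$. Put $\Sigma_l=\sum_{k=0}^l\sigma^{l-k}W_k\ge W_l$. Iterating, and using $\sum_{j\ge0}\sigma^j\le2$, we find
$$1/R_l\le4|X_l|+8\Sigma_l+\sigma^{l+1}a.$$
An unresolved pair has $|X_l|<W_l+\eta/R_l$. It therefore satisfies
$$|V_l-\zeta|\le\omega_l:=\frac{W_l+8\eta\Sigma_l+\eta\sigma^{l+1}a}{1-4\eta}.$$
Neither $V_l$ nor $\omega_l$ depends on $\theta$. Since $\theta=\phi_i(\zeta)$ and $\phi_i$ is 1-Lipschitz, the unresolved marks lie in an interval of length $2\omega_l$.

Let $\mathcal E_l(z)=\int E_l(z,\theta)\,d\theta$. Using (12) for the resolved marks and (10) for the others, we get
$$\mathcal E_{l+1}\le\sigma\mathcal E_l+(1+\sigma)\omega_l.$$
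Set $m_l=\sup_z\langle\mathcal E_l(z)\rangle/v_i$. Since $\mathcal E_0\le a$, we have $m_0\le A$. The variable $E_l(z,\theta)$ involves only points of $\Pi$ strictly earlier than $z$. Hence (3) and (2) give $\langle W_l(z)\rangle\le\rho m_lv_i$, and
$$m_{l+1}\le\sigma m_l+\frac{1+\sigma}{1-4\eta}\Big(\rho m_l+8\eta\rho\sum_{k=0}^l\sigma^{l-k}m_k+\eta\sigma^{l+1}A\Big).$$
Suppose that $m_k\le A\mu^k$ for $k\le l$. Since $\sigma=\rho\eta\le\mu/2$ and $\eta\le1/100$,
$$m_{l+1}\le A\mu^l\rho\Big(\eta+\frac{(1+\eta)(1+17\eta)}{1-4\eta}\Big)\le A\mu^l\rho(1+25\eta)=A\mu^{l+1}.$$
Thus $m_l\le A\mu^l$ for all $l$.

*Step 5: order and norm.* Fix $\Pi$. Equation (9) expresses $(P_{l+1},E_{l+1},aR_l)$ as a polynomial in
$$(P_l,\ E_l,\ aR_{l-1},\ X_l/a,\ W_l/a).$$
Its coefficients depend only on $\rho$. Its degree is at most $\deg G\,\big(1+(2+4\deg H)\deg J\big)\le K$.

Suppose that $P_l$, $E_l$ and $aR_{l-1}$ are polynomials in $u$ of order $K^l$, with norms $|\cdot|_B$ at most $N_l\ge1$. This holds for $l=0$ with $N_0=1$. The sums in (8) then converge in norm, and
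$$|V_l|_B\le B+(a-B)N_l\le aN_l,\qquad|W_l|_B\le aN_l,\qquad|X_l/a|_B\le2N_l.$$
So the same statement holds at level $l+1$ with $N_{l+1}=CN_l^K$. This gives the deterministic bound $N_l\le\exp(CK^l)$.

Let $\hat y_l=\sum_cP_l(c)\,\delta_z$, summed over the candidates $c=(z,\theta)$. Define
$$F_l(u)=\Big\langle\prod_{r=1}^p\hat y_l(f_r)\Big\rangle_\Pi,\tag{13}$$
where the average is over $\Pi$ alone. Averaging the coefficient measures shows that $F_l$ is a polynomial of order $pK^l$. With $f=\sum_r|f_r|$, Proposition 1 gives
$$|F_l|_B\le N_l^p\,\langle\bar y(f)^p\rangle\le B^p\exp(CK^l).$$
Finally, (10) gives $0\le\hat y_l\le\bar y$. By (3) and Step 4,
$$\langle|y-\hat y_l|(f)\rangle\le\int f(z)\langle\mathcal E_l(z)\rangle\,dz\le pA\mu^l.$$
We conclude by the Hölder step in the proof of Property 1. The error is at most
$$p\,(pA\mu^l)^\kappa\,\|\bar y(f)\|_{L^k}^{p-\kappa}\le C_\kappa B^p\mu^{\kappa l},$$
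because $A\le CB$ and $\|\bar y(f)\|_{L^k}\le C_\kappa B$. $\square$

We can now state the main result.

**Theorem 1 (Input-output mapping for stable nonlinear networks).** *Fix $0<\rho<1$, $p\ge1$, $B\ge1$ and $1\le\beta\le\infty$. There are $\alpha>0$ and $C<\infty$, depending only on these four parameters, with the following property. For every $\rho$-stable network, all test functions with $\|f_r\|\le1$ and every $q\ge2$, there is an operator $\mathcal T_q$ of order $q$ such that*
$$\sup_{u\in\mathcal U_\beta(B)}\big|Y^p(\mathbf f)-\mathcal T_q[U]\big|\le\begin{cases}C\,q^{-\alpha}&\text{if }\beta>1,\\ C\,(\log q)^{-\alpha}&\text{if }\beta=1.\end{cases}\tag{14}$$
*In particular, $Y^p(\mathbf f)=\lim_{q\to\infty}\mathcal T_q[U]$.*

*For $\beta=\infty$, every positive $\alpha<\alpha_0(\rho):=\log(1/\mu)/\log K$ is admissible, with $C$ then depending also on $\alpha$. Moreover $\alpha_0(\rho)\to1$ as $\rho\to0$.*

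**Proof of Theorem 1:** By Property 1 and Proposition 1, $|Y^p(\mathbf f)|\le C$. So the zero operator suffices for any bounded range of $q$.

For $\beta=\infty$, apply Proposition 2 with the largest $l$ such that $pK^l\le q$. The error is at most $Cq^{-\kappa\alpha_0}$, and $\kappa<1$ is arbitrary. By (7), both $\log(1/\mu)$ and $\log K$ are asymptotic to $\log(1/\rho)$ as $\rho\to0$.

Now let $1\le\beta<\infty$. For $l\ge1$, put
$$d=pK^l,\qquad L=\mu^{-l/(2p+2)},\qquad u^L=L\sin(u/L).$$
Let $y^L$ be the output built from $\Pi$ with the drive $u^L$, and let $\nu^L$ be its intensity. We have $|u^L|\le\min(L,|u|)$ and $|u-u^L|\le|u|^3/(6L^2)$. The contraction in (2) gives
$$\sup_z\frac{\langle|\nu(z)-\nu^L(z)|\rangle}{v_i}\le\frac{\sup_z\langle|u(z)-u^L(z)|\rangle}{1-\rho}\le\frac C{L^2}.$$
By (6) with $w=|u|$ and $\kappa=1/2$, the moments of $y$ and $y^L$ differ by at most $C/L$. Take $F_l$ from Proposition 2, with $L$ in place of $B$ and $\kappa=1/2$. Since $L^p\mu^{l/2}=1/L$,
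$$|Y^p(\mathbf f)-\langle F_l(u^L)\rangle|\le C/L.\tag{15}$$

It remains to replace the sine by a polynomial. Suppose that a real polynomial $\chi$ satisfies, for all $u\in\mathcal U_\beta(B)$,
$$\sup_z\big\|\sin(u(z)/L)-\chi(u(z))\big\|_{L^d}\le e^{-C_1d}.\tag{16}$$
In a product of at most $d$ sines, replace the factors one at a time. By Hölder's inequality, the expectation changes by at most $d2^de^{-C_1d}$. Hence
$$|\langle F_l(u^L)\rangle-\langle F_l(L\chi(u))\rangle|\le L^pe^{Cd}\,d2^de^{-C_1d}\le1/L$$
for a large enough constant $C_1$, because $\log L\le Cd$. The polynomial $u\mapsto F_l(L\chi(u))$ has order $d\deg\chi$. By (15), its operator has error at most $C/L$.

*Case $\beta>1$.* Let $\chi$ be the Taylor polynomial of degree $m-1$ of $\sin(\cdot/L)$. The tail condition implies $\|u(z)\|_{L^k}\le Ck^{1/\beta}$. The left side of (16) is thus at most
$$\sup_z\frac{\|u(z)\|_{L^{md}}^m}{m!}\le\big(Cd^{1/\beta}m^{1/\beta-1}\big)^m.$$
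So (16) holds for some $m\le C(d+d^{1/(\beta-1)})$. The order is at most $e^{Cl}$, while $1/L$ decreases exponentially in $l$. This gives the first bound in (14).

*Case $\beta=1$.* We use the conformal map behind the Meixner–Pollaczek polynomials (compare Bizeul and Klartag 2025). For complex $|\xi|<1$, write
$$\exp\Big(\frac{\mathrm i\,s}{Bd}\operatorname{artanh}\xi\Big)=\sum_{k\ge0}c_k(s)\,\xi^k.$$
Each $c_k$ is a polynomial of degree at most $k$. Since $|\operatorname{Im}\operatorname{artanh}\xi|\le\pi/4<1$, the left side has $L^d$ norm at most $2$ when $s=u(z)$. Cauchy's formula and Minkowski's inequality give $\|c_k(u(z))\|_{L^d}\le2$.

At $\xi=\tanh(Bd/L)\le1-e^{-2Bd}$, the series equals $e^{\mathrm is/L}$. Let $\chi$ be the imaginary part of the sum of its first $m$ terms. The left side of (16) is at most $2e^{2Bd}\exp(-me^{-2Bd})$, so some $m\le e^{Cd}$ suffices. The logarithm of the order is then at most $CK^l$. This gives the second bound in (14). $\square$

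### 2.3 Network on a finite time interval

If the constant may depend on the network and on the duration, neither stability nor monotonicity is needed. On $\mathbb T=[0,T]$, starting without spikes, we replace (1) by
$$\nu(z)=\Psi\big(z,u(z),y_{<t}\big),\tag{17}$$
where $y_{<t}$ is the past output. The measurable function $\Psi\ge0$ is 1-Lipschitz in its second argument. It also satisfies $\Psi(z,0,y_{<t})\le1+\int\bar\epsilon(z,z')\,y(dz')$ for some nonnegative, causal, integrable kernels $\bar\epsilon_{ij}$. This includes coupling of any strength and an intensity set to zero during a dead time.

**Theorem 2 (Mapping on a finite time interval).** *Consider the network (17), bounded test functions $\mathbf f$, and $B\ge1$. There is a constant $C$, depending on $\bar\epsilon,T,B$ and $\mathbf f$, such that for every $q\ge1$ some operator of order $q$ satisfies*
$$\sup_{u\in\mathcal U_\infty(B)}|Y^p(\mathbf f)-\mathcal T_q[U]|\le C/q.$$

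**Proof of Theorem 2:** We may assume $|f_r|\le1$. Let $\bar y$ be the linear network with kernel $\bar\epsilon$ and drive $1+B$. Let $\bar\nu\ge1$ be its intensity and $z_1,\dots,z_N$ its spikes in chronological order.

All moments of $N$ are finite. Indeed, the proof of Proposition 1 applies with the norm $\sum_i\sup_te^{Mt}|f_i(t)|$. This norm is submultiplicative, and it makes $\bar\epsilon^\top$ a contraction for large $M$.

The output can be generated by visiting the $z_k$ in order and keeping each with probability $\nu(z_k)/\bar\nu(z_k)$ (Ogata 1981). Given $\bar y$ and $u$, the expectation of $\prod_ry(f_r)$ is therefore $\Theta(u(z_1),\dots,u(z_N))$. The function $\Theta$ on $[-B,B]^N$ is determined by $\bar y$ and is bounded by $N^p$. Changing its $k$-th argument by $s$ changes only the $k$-th conditional acceptance probability, and by at most $|s|$. By coupling, $\Theta$ is $2N^p$-Lipschitz in each argument.

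Jackson's kernel provides, for each $m\ge0$, a probability kernel $\mathcal J_m$ on $[-B,B]$ that maps continuous functions to polynomials of degree at most $m$ and satisfies
$$\int|s-s'|\,\mathcal J_m(s,ds')\le CB/(m+1)$$
(DeVore and Lorentz 1993, Chapter 7). For $N\ge1$, apply it to each argument of $\Theta$ with $m=\lfloor q/N\rfloor$. The result has total degree at most $q$, is bounded by $N^p$, and differs from $\Theta$ by at most $CBN^{p+2}/q$. For $N=0$ take zero.

When $N\le q$, the coefficients of this polynomial are bounded in terms of $p,q,B$, by equivalence of norms in finite dimension. When $N>q$, it is a constant bounded by $N^p$. Averaging over $\bar y$ thus gives a polynomial in the sense of Definition 3, with error at most $CB\langle N^{p+2}\rangle/q$. $\square$

### 2.4 Further examples and lower bounds

**Example 2 (Two neurons with self-inhibition).** Gilson and Pfister simulated two rectified neurons with mutual excitation and self-inhibition. Let the $L^1$ norms of the corresponding kernels be $w_{12}$, $w_{21}$ and $w_{\rm refrac}$. Theorem 1 applies whenever $w_{\rm refrac}+\sqrt{w_{12}w_{21}}<1$, however often the potentials become negative. For bounded drives on a finite interval, Theorem 2 applies to all weights.

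To state lower bounds, let $\Delta_q(\beta)$ be the supremum of the difference between the values of $Y^1(f)$ for two drives in $\mathcal U_\beta(1)$ that share their moments up to order $q$. Any prediction based on those moments, linear or not, has a worst-case error of at least $\Delta_q(\beta)/2$.

The proof below uses classical facts about scalar moment problems. For moment matching see Cai and Low (2011), and for the role of exponential tails see Lubinsky (2007).

**Theorem 3 (Limits of moment propagation).** *Let $\mathbb T=[0,\infty)$.*

*(a) Consider one neuron with $\phi(s)=[s]_+$ and an integrable kernel $\epsilon\ge0$. Let $f=\frac12\mathbf 1_{[t,t+1]}$ and $A_t=\int\widetilde\epsilon^{\,\top}f\ge1/2$. There is $c>0$, depending only on $\beta$, such that for $q\ge2$,*
$$\Delta_q(\beta)\ge c\,A_t\times\begin{cases}1/q&\text{if }1<\beta\le\infty,\\(\log q)^{-2}&\text{if }\beta=1,\\1&\text{if }0<\beta<1.\end{cases}$$
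*If $\|\epsilon\|_1=1$, then $A_t\to\infty$ as $t\to\infty$.*

*(b) Consider any $\rho$-stable network. Suppose that, for some $q$, the moments $U^1,\dots,U^q$ determine the first-order output moments among all bounded nonnegative drives. Then every $\phi_i$ is affine on $[0,\infty)$.*

Part (a) shows that the rate in Theorem 2 is optimal. It also shows that Theorem 1 cannot hold with $\rho=1$, with $\beta<1$, or with a power of $q$ when $\beta=1$. For bounded drives the exponent cannot exceed one, so $\alpha_0(\rho)$ is asymptotically optimal as $\rho\to0$.

**Proof of Theorem 3:** We use drives equal to the same random variable $\xi$ at all sites.

(a) If $\xi\le0$, the neuron never fires. If $\xi>0$, it is linear. Thus $Y^1(f)=A_t\langle[\xi]_+\rangle$. Moreover $A_t\ge\frac12\sum_{k\ge1}\int_0^t\epsilon^{*k}$, which tends to infinity when $\|\epsilon\|_1=1$.

It remains to find two laws of $\xi$ with matching moments and separated values of $\langle[\xi]_+\rangle$. In each case below, multiplying $\xi$ by a constant depending only on $\beta$ puts both laws in $\mathcal U_\beta(1)$.

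*Case $\beta>1$.* The uniform distance on $[-1,1]$ from $[s]_+$ to the polynomials of degree at most $q$ is at least $c/q$ (Bernstein 1914). By the Hahn–Banach theorem, some signed measure of total variation one annihilates these polynomials and gives $[s]_+$ an integral of at least $c/q$. Twice its positive part and twice its negative part are the required laws.

*Case $\beta=1$.* Let $\psi(\omega)=1-\tanh^{2q}\omega$. In the strip $|\operatorname{Im}\omega|\le\pi/4$ we have $|\tanh\omega|\le1$, so
$$|\psi(\omega)|\le\min\big(2,\,q|\cosh\omega|^{-2}\big)\le\min\big(2,\,4qe^{-2|\operatorname{Re}\omega|}\big).$$
Shifting the contour shows that $\psi$ is the Fourier transform of a real even function $k$ with $|k(s)|\le C(\log q)e^{-\pi|s|/4}$.

The signed measure $\varsigma=\delta_0-k(s)\,ds$ has Fourier transform $\tanh^{2q}\omega$. Its moments of orders $0,\dots,2q-1$ therefore vanish. Using $|s|=\frac2\pi\int_0^\infty(1-\cos\omega s)\,\omega^{-2}d\omega$, we get
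$$\int[s]_+\,d\varsigma=-\frac1\pi\int_0^\infty\frac{\tanh^{2q}\omega}{\omega^2}\,d\omega\le-\frac c{\log q},$$
since $\tanh^{2q}\omega$ is bounded below by an absolute positive constant for $\omega\ge\log q$.

Let $\mathsf P$ be the equal mixture of $\delta_0$ and the density $\frac\pi8e^{-\pi|s|/4}$. For a small absolute $c'>0$, the measure $\mathsf P'=\mathsf P+c'\varsigma/\log q$ is a probability measure bounded by $2\mathsf P$. The laws $\mathsf P$ and $\mathsf P'$ give the claim.

*Case $\beta<1$.* With $\omega=\pi\beta/2$, take the two densities proportional to
$$e^{-|s|^\beta\cos\omega}\big(1\pm\cos(|s|^\beta\sin\omega)\big).$$
Their odd moments vanish by symmetry. The Gamma integral gives
$$\int_0^\infty s^je^{-s^\beta\cos\omega}\cos(s^\beta\sin\omega)\,ds=\frac1\beta\,\Gamma\Big(\frac{j+1}\beta\Big)\cos\frac{\pi(j+1)}2.$$
This is zero for even $j$ and nonzero for $j=1$. The two laws thus share all moments but have different values of $\langle[\xi]_+\rangle$.

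(b) For bounded $\xi$, we have $\langle|V(i,t)-\xi|\rangle\le C\sum_j\int_0^t|\epsilon_{ij}|$, which tends to zero with $t$. Hence
$$t^{-1}Y^1(\mathbf 1_{\{i\}\times[0,t]})\to\langle\phi_i(\xi)\rangle\qquad(t\to0).$$
Take $\xi=s+\delta M$ with $s\ge0$ and $\delta>0$. Here $M$ is binomial with parameters $(q+1,1/2)$, conditioned to be even or to be odd. The two resulting laws share their first $q$ moments, so they give the same value of $\langle\phi_i(\xi)\rangle$. All finite differences of order $q+1$ of $\phi_i$ therefore vanish on $[0,\infty)$. A continuous function with this property is a polynomial, and a Lipschitz polynomial on $[0,\infty)$ is affine. $\square$

## 3 Relationship with cumulants

Earlier work is mostly phrased in terms of cumulants. Let $\bar U^k$ be the joint cumulant of $k$ values of the drive. Let $\bar Y^p(\mathbf f)$ be the joint cumulant of $y(f_1),\dots,y(f_p)$.

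**Corollary 1 (Mappings for cumulants).** *Under the assumptions of Proposition 1,*
$$\bar Y^p(\mathbf f)=\sum_{\Phi\in\mathcal P_p}\int\bar U^{|\Phi|}\big((z_S)_{S\in\Phi}\big)\prod_{S\in\Phi}g_S(z_S)\,dz_S.\tag{18}$$
*Under the assumptions of Theorem 1 or Theorem 2, the input cumulants $\bar U^1,\dots,\bar U^q$ determine $\bar Y^p(\mathbf f)$ within the error bound of that theorem, with a larger constant.*

**Proof of Corollary 1:** In the linear case, the conditional cumulants given $u$ are $\int ug_S\,dz$. The law of total cumulance (Brillinger 1969) states that $\bar Y^p$ is the sum over $\Phi$ of the joint cumulant of these variables for $S\in\Phi$. Multilinearity gives (18).

In general,
$$\bar Y^p(\mathbf f)=\sum_{\Phi\in\mathcal P_p}(-1)^{|\Phi|-1}(|\Phi|-1)!\prod_{S\in\Phi}Y^{|S|}(\mathbf f_S).$$
All moments on the right are bounded by a constant, through domination by $\bar y$. Replacing each by its operator of order $q$ therefore preserves the order of the error. Finally, the input cumulants up to order $q$ determine the input moments up to order $q$. $\square$

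Equation (18) replaces the recurrent mapping in Theorem 3 of Gilson and Pfister (2020), to which Example 1 also applies.

## 4 Discussion

The operator description of moment propagation extends to inhibition and rectification. In a linear excitatory network, an output moment of order $p$ involves input moments up to order $p$ only. With a rectifier, even the mean rate involves input moments of all orders. For a stable network and a drive with a uniformly bounded exponential moment, Theorem 1 bounds the joint influence of all orders above $q$. The bound does not deteriorate with the number of neurons, their in-degrees or the length of their memory, at fixed $\rho$ and for normalized test functions.

The operators of Theorem 1 are built from the recursion (9) and the average (13) over an auxiliary linear network. They are not closed formulas like (5). Their coefficients may be large, so the theorem does not establish stability with respect to errors in estimated input moments.

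We have not determined the best uniform exponent for a fixed $\rho$. For bounded drives it lies between $\alpha_0(\rho)$ and one, and $\alpha_0(\rho)$ tends to zero as $\rho\to1$. Responses that are not Lipschitz, such as the exponential, are not covered. Non-monotone responses and absolute refractoriness are covered only on finite time intervals.

## Appendix

**Proof of Property 2:** We use two classical estimates for uniform approximation on $[-1,1]$ by polynomials of degree $m$ (DeVore and Lorentz 1993). By Jackson's theorem, the error is at most $C\Lambda/m$ for a $\Lambda$-Lipschitz function. By Bernstein's theorem, it is at most $2MR^{-m}/(R-1)$ for a function analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and sum of semi-axes $R>1$.

*Construction of $H$.* Put $\delta=\sigma/14$ and $\varphi(s)=(s^2+\delta^2)^{-1/2}$. This function is analytic and bounded by $2/\delta$ in the strip $|\operatorname{Im}s|\le\delta/2$. The strip contains the ellipse with $R=1+\delta/2$. So a polynomial of degree at most $C\sigma^{-1}\log(1/\sigma)$ approximates $3\varphi/4$ within $1/6$ on $[-1,1]$. Its even part does as well, and we write that part as $H(s^2)$. Since $\varphi\ge2/3$ on $[-1,1]$, we obtain $\varphi(s)/2\le H(s^2)\le\varphi(s)$.

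*Construction of $J$.* Take the function equal to $1/60$ on $[-2,0]$, equal to $59/60$ on $[\eta,2]$, and affine in between. Jackson's theorem approximates it within $1/60$ by a polynomial of degree at most $C/\eta$.

*Construction of $G$.* Let $M_m$ be binomial with parameters $(m,s)$, where $m$ is not divisible by three. Set
$$G(s)=\tfrac12\Pr(M_m>m/3)+\tfrac12\Pr(M_m>2m/3).$$
This polynomial has degree at most $m$, is nondecreasing on $[0,1]$, and satisfies $G(1-s)=1-G(s)$. Markov's inequality gives $G(s)\le9s/4$. Hoeffding's inequality gives $G(3/5)\le(1+e^{-cm})/2$. For $s\le3/10$ it also gives
$$G(s)\le\frac3m\big\langle M_m\mathbf 1\{M_m>m/3\}\big\rangle=3s\Pr(1+M_{m-1}>m/3)\le Cse^{-cm}.$$
A suitable $m\le C\log(1/\sigma)$ meets all the requirements. $\square$
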